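\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Functional linear regression with derivatives of rough curves: the threshold $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mas and Pumo regress a response on a curve and its derivative, and assume the curve is differentiable. Their model still makes sense when it is not, and we determine how rough the curve may be. We work with fully observed curves, a fixed positive noise level, a fourth moment condition and their source condition on the slopes. If the covariance of the derivative is bounded in modulus by $|t-t'|^{2H-2}$, the minimax prediction risk is of order $n^{-1/2}$ for $3/4<H<1$. For $1/2<H\le 3/4$ it is at least $1/4$ for every $n$, although it tends to zero when the law of the curve is known. If only bounds on the eigenvalues are given, an unknown law costs a constant factor when these bounds are square summable, and otherwise the zero predictor is minimax. For $1/2<H<3/4$ we also find the minimax rate when ordinary smoothness replaces the source condition.
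\end{abstract}

\section{Introduction}

Linear regression on a random curve has a mature minimax theory. See Cai and Hall (2006), Hall and Horowitz (2007), Crambes, Kneip and Sarda (2009), Cai and Yuan (2012) and, for the kernel version, Caponnetto and De Vito (2007) and Blanchard and M\"ucke (2016). In all these works the covariance operator has finite trace. This is natural as long as the regressor is the curve itself.

Mas and Pumo (2006) proposed the model
\begin{equation}\label{model}
y_i=\ip{\phi}{X_i}_W+\ip{\psi}{X_i'}_L+\varepsilon_i ,
\end{equation}
where $L=L^2[0,1]$ and $W$ is the Sobolev space of order one. Here a finite trace is a real restriction, since it means $\E\|X\|_W^2<\infty$. They assume that $\|X\|_W$ is bounded (their assumption A1) and that the slopes satisfy a source condition (their A4). They announce a prediction error close to $n^{-1/2}$ and leave its optimality open.

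We ask how far A1 can be lowered. Neither (\ref{model}) nor A4 needs differentiable paths, because $\int\psi\,dX$ exists even for Brownian motion. For a fractional Brownian motion of index $H\in(1/2,1)$, the derivative has a compact covariance operator of infinite trace. If the law of such a curve is known, prediction is routine. We show that if the law is unknown, the boundary lies at Hilbert--Schmidt operators, that is at $H=3/4$. Under a fourth moment condition and A4, $n^{-1/2}$ is the exact minimax rate for each $H\in(3/4,1)$ over the curves whose derivative has covariance at most $|t-t'|^{2H-2}$ in modulus. For $H\le3/4$ no predictor is uniformly consistent over that class, and no rate holds even for each fixed law separately.

Rough functional data are studied by McKeague and Sen (2010), Mohammadi and Panaretos (2021) and Berger and Holzmann (2025), for other estimation problems. The results closest to ours are those in which square summability limits a given \emph{method}. Koltchinskii and Gin\'e (2000) prove that the spectrum of a kernel matrix with deleted diagonal converges in $\ell^2$ exactly for Hilbert--Schmidt kernels. Hinrichs et al.\ (2021) prove that Gaussian measurements are useless for worst case recovery on a known ellipsoid whose axes are not square summable; the tail sum in our Lemma \ref{compare} appears in their upper bound. Velikanov, Kuznedelev and Yarotsky (2023) find the same condition for the immediate divergence of stochastic gradient descent. The value $3/4$ is also familiar from Cheridito (2001). That a large tail of eigenvalues harms principal components and acts as a ridge penalty is known from Johnstone and Lu (2009) and Tsigler and Bartlett (2023). Our lower bounds hold for all predictors, and they are matched by upper bounds that need neither a finite trace nor a known basis. We are not aware of earlier minimax results in that setting.

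Section 2 defines the derivative of a rough curve and Section 3 states the model. Section 4 builds the predictor. The results are in Section 5 and an illustration is in Section 6. All derivations are gathered in Section 7.

\section{About rough curves and their covariance operators}

The product of $W$ is $\ip{u}{v}_W=\int uv+\int u'v'$. Let $D:W\to L$ be differentiation. The functions
\[
e_0=1,\qquad e_k(t)=\sqrt2\,(1+\pi^2k^2)^{-1/2}\cos(\pi kt),\quad k\ge1,
\]
form an orthonormal basis of $W$, and $D^*De_k=d_ke_k$ with $d_k=\pi^2k^2/(1+\pi^2k^2)$. For $x\in L$ put
\[
x^{(k)}=(1+\pi^2k^2)\ip{e_k}{x}_L .
\]
If $x\in W$, integration by parts gives $x^{(k)}=\ip{e_k}{x}_W$.

\begin{definition}
A design is the law $P$ of a centered random element $X$ of $L$ such that $\E X^{(k)}X^{(l)}=\ip{\Gamma e_k}{e_l}_W$ for all $k,l$, for some bounded operator $\Gamma$ on $W$.
\end{definition}

For a design, $Sh=\sum_k\ip{h}{e_k}_W\,x^{(k)}$ converges in $L^2(P)$ for each $h\in W$, and $S^*S=\Gamma$. We set
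\[
\ip{h}{X}_W=(Sh)(X),\qquad \ip{g}{X'}_L=(SD^*g)(X),\qquad \Gamma''=D\Gamma D^* .
\]
For smooth $g$ with compact support in $(0,1)$ one finds $\ip{g}{X'}_L=-\int g'X$. So $X'$ is the distributional derivative and $\Gamma''$ is its covariance. When $\E\|X\|_W^2<\infty$ all these objects are those of Mas and Pumo.

We write $\mathcal F$ for the closure of $S(W)$ in $L^2(P)$, and $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ for the eigenvalues of a compact positive operator $A$. To weights $w_k\in[0,1]$ we attach an operator on $\mathcal F$ and a kernel on $L\times L$:
\[
A_w=S\,\mathrm{diag}(w)\,S^*,\qquad K_w(x,z)=\sum_{k\ge0}w_kx^{(k)}z^{(k)} ,
\]
with $K_w=0$ where the series diverges. The kernel does not depend on $P$. The weights $w=\mathbf1$ and $w=d=(d_k)$ extend the products $\ip{x}{z}_W$ and $\ip{x'}{z'}_L$.

\section{The model}

We observe $n$ independent pairs from (\ref{model}) and a new curve $X_{n+1}$. The errors are $N(0,\sigma^2)$ and independent of the curves, with $\sigma>0$ fixed. The regression function is $f=S\theta$, where $\theta=\phi+D^*\psi$. The target is $y_{n+1}^*=f(X_{n+1})$.

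Fix $\kappa\ge3$. In place of A1 we assume
\[
\mathbf{B1}:\quad \E\ip{h}{X}_W^4\le\kappa\,\big(\E\ip{h}{X}_W^2\big)^2\quad\text{for all }h\in W .
\]
This usual condition holds for Gaussian curves, and it extends to $\mathcal F$ by Fatou's lemma. It neither implies nor follows from A1. We consider two kinds of classes of designs satisfying $\mathbf{B1}$.
\begin{itemize}
\item For $1/2<H<1$, the class $\mathcal C(H)$ requires that $\E(\int X)^2\le1$ and that $\Gamma''$ have a kernel $\gamma$ with $|\gamma(t,t')|\le|t-t'|^{2H-2}$ almost everywhere. It grows as $H$ decreases.
\item For a positive nonincreasing sequence $\mu_k\to0$, the class $\mathcal S(\mu)$ requires that $\Gamma$ be compact with $\lambda_k(\Gamma)\le\mu_k$ for all $k\ge1$.
\end{itemize}
The slopes satisfy A4 with a fixed radius:
\[
\mathbf{B2}:\quad \phi=\Gamma^{1/2}u,\quad \psi=(\Gamma'')^{1/2}v,\quad \|u\|_W+\|v\|_L\le1 .
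\]
For a class $\mathcal P$, the minimax risks with unknown and with known design are
\begin{align*}
R_n(\mathcal P)&=\inf_{\widehat y}\ \sup_{P\in\mathcal P}\ \sup_{\mathbf{B2}}\ \E(\widehat y-y_{n+1}^*)^2,\\
R_n^\circ(\mathcal P)&=\sup_{P\in\mathcal P}\ \inf_{\widehat y}\ \sup_{\mathbf{B2}}\ \E(\widehat y-y_{n+1}^*)^2 .
\end{align*}
The infima are over all measurable functions of the observations. We write $R_{n,s}$ and $R_{n,s}^\circ$ when $\mathbf{B2}$ is replaced by ordinary smoothness of order $s>0$:
\[
\mathbf{B3}:\quad \sum_{k\ge0}(1+k)^{2s}\ip{\theta}{e_k}_W^2\le1 .
\]
If $\phi=0$, then $\ip{\theta}{e_k}_W^2=d_k\psi_k^2$, where $\psi_k$ are the sine coefficients of $\psi$.

\section{Definition of the predictor}

The empirical covariance of the derivatives does not exist, since $\|X_i'\|_L$ may be infinite. But if $\Gamma$ is Hilbert--Schmidt, the product of two \emph{independent} derivatives does exist (Lemma \ref{kernel}). We use only such products. Kernel values were used as features by Balcan, Blum and Vempala (2006), and products between two subsamples by Yata and Aoshima (2010).

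Let $n'=\lfloor n/3\rfloor$ and $c_0=2^{-14}\kappa^{-2}$, and take integers $1\le m\le q\le c_0n'/2$. Choose three disjoint subsamples, of sizes $q$, $n'$ and $n'$. Denote the curves of the first by $X_i$ and those of the second by $\widetilde X_j$. Given weights $w$, set
\[
\Phi u=\frac1q\sum_{i=1}^qu_iK_w(\cdot,X_i),\qquad M_{ji}=K_w(\widetilde X_j,X_i).
\]
Let $B$ be a measurably chosen minimizer of
\begin{equation}\label{reduce}
\max_{u\in[-1,1]^q}\|M(u-Bu)\|_{\ell^1}
\end{equation}
among $q\times q$ matrices of rank at most $m$. The minimum is attained because the matrices $MB$ form a closed set. Let $\widehat E_w$ be the range of $\Phi B$.

\begin{definition}\label{pred}
Take $E=\widehat E_{\mathbf1}+\widehat E_d$ under $\mathbf{B2}$. Under $\mathbf{B3}$ take $E=\widehat E_w$, where $w_k=(1+k)^{-2s}\mathbf 1_{k<p}$ for a cutoff $p$. Fit a function of $E$ to the third subsample by least squares. The predictor is its value at $X_{n+1}$, clipped to $[-n,n]$.
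\end{definition}

When $m=q$ we take $B=I$. Under $\mathbf{B2}$ the method is then a regression on the $2m$ numbers $\ip{X}{X_i}_W$ and $\ip{X'}{X_i'}_L$, and this suffices for Theorem \ref{local}(i). When $m<q$ we make no claim that (\ref{reduce}) can be minimized quickly.

\section{Main results and comments}

Unless otherwise stated, constants may depend on $\kappa,\sigma,H$ and $s$.

\begin{theorem}\label{local}
(i) If $3/4<H<1$, then $R_n(\mathcal C(H))\asymp R_n^\circ(\mathcal C(H))\asymp n^{-1/2}$.

(ii) If $1/2<H\le3/4$, then $R_n(\mathcal C(H))\ge1/4$ for every $n$, whereas $R_n^\circ(\mathcal C(H))\to0$.
\end{theorem}

For classes defined by eigenvalues, the price of an unknown design is either a constant factor or everything.

\begin{theorem}\label{spectral}
Let $r_n=\min_{m\ge1}(\mu_{m+1}^2+\sigma^2m/n)$, which tends to zero. There are $c,C>0$, depending only on $\kappa$, such that $cr_n\le R_n^\circ(\mathcal S(\mu))\le Cr_n$ for large $n$, and:

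(i) if $\sum\mu_k^2<\infty$, then $cr_n\le R_n(\mathcal S(\mu))\le Cr_n$ for large $n$, and $r_n=o(n^{-1/2})$;

(ii) if $\sum\mu_k^2=\infty$, then $R_n(\mathcal S(\mu))=\mu_1^2$ for every $n$, and $\widehat y=0$ is minimax.
\end{theorem}

The bound announced by Mas and Pumo concerns one fixed distribution. The obstruction persists in that sense.

\begin{theorem}\label{slow}
Let $\mathcal P$ be $\mathcal C(H)$ with $1/2<H\le3/4$, or $\mathcal S(\mu)$ with $\sum\mu_k^2=\infty$. For any predictors $(\widehat y_n)$ and any positive $\epsilon_n\to0$, there are one Gaussian design in $\mathcal P$ and one pair of slopes satisfying $\mathbf{B2}$ such that
\[
\limsup_{n\to\infty}\ \epsilon_n^{-1}\,\E(\widehat y_n-y_{n+1}^*)^2=\infty .
\]
\end{theorem}

Below the threshold, ordinary smoothness of the slope restores a polynomial rate.

\begin{theorem}\label{smooth}
Let $1/2<H<3/4$, $s>0$ and $a=2s+2H-1$. Then
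\[
R_{n,s}^\circ(\mathcal C(H))\asymp n^{-\frac a{a+1}},\qquad
R_{n,s}(\mathcal C(H))\asymp n^{-\frac a{a+1}}+n^{-\frac{2s}{3-4H}} .
\]
\end{theorem}

The first term has the classical form. The second dominates for small $s$, so that ignorance of the design then costs a power of $n$.

\begin{remark}
All lower bounds use Gaussian designs with $\Gamma$ and $\Gamma''$ injective and with $\theta\ne0$, as A2 and A3 of Mas and Pumo require. In Theorems \ref{local}(ii) and \ref{spectral}(ii) the covariance is even known up to a term of rank one. The upper bounds use tuning parameters that depend on the class. We do not study adaptation.
\end{remark}

\begin{remark}
We do not rely on the bound $O(\beta^2/\alpha^2)+O(1/(\alpha^2\beta^2n))$ stated by Mas and Pumo for their predictor with penalties $\alpha,\beta$, because it fails as stated. Let $X=\pm e_k$ with probability $2^{-k-2}$ each, $\phi=e_1$ and $\psi=0$. Their A1--A4 hold and all empirical operators are diagonal. Let $g$ and $\delta$ be the empirical means of $(X^{(1)})^2$ and $yX^{(1)}$; both tend to $1/4$. Their prediction at $e_1$ is
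\[
\frac{\delta}{g+\beta+gd_1\beta/\alpha}+\frac{d_1\delta}{gd_1+\beta+g\beta/\alpha}.
\]
For $\alpha=n^{-1/8}$ and $\beta=n^{-1/4}$ it tends to $2$, while $f(e_1)=1$.
\end{remark}

\section{An application to fractional curves}

Fractional Brownian motion $B^H$ has $\gamma(t,t')=H(2H-1)|t-t'|^{2H-2}$, and it belongs to $\mathcal C(H)$. So does $\int_0^tg\,dB^H$ for every measurable function $g$ with $|g|\le1$. For $H>3/4$ and slopes satisfying $\mathbf{B2}$, one predictor thus has risk $O(n^{-1/2})$ for all these curves, however irregular the unknown $g$ may be.

The spectral class with the corresponding decay is $\mathcal S=\mathcal S(\mu)$, $\mu_k=k^{1-2H}$. The table gives the orders of the risks.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
 & $1/2<H\le3/4$ & $3/4<H<1$\\\hline
$R_n^\circ(\mathcal S)$ & $n^{-(4H-2)/(4H-1)}$ & $n^{-(4H-2)/(4H-1)}$\\
$R_n(\mathcal S)$ & $1$ & $n^{-(4H-2)/(4H-1)}$\\
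$R_n(\mathcal C(H))$ & $1$ & $n^{-1/2}$\\\hline
\end{tabular}
\end{center}
With an unknown design the exponent jumps from $1/2$ to $0$ at $H=3/4$.

\section{Proofs}

Throughout, $b=2H-1$. The letters $\omega_k$ denote independent uniform signs, and $c,C$ denote positive constants.

\subsection{Preliminary facts}

\textbf{Fact 1}: Under $\mathbf{B2}$, the possible regression functions are exactly
\[
f=A_{\mathbf1}u_1+A_du_2,\qquad u_1,u_2\in\mathcal F,\quad \|u_1\|+\|u_2\|\le1 .
\]
Indeed the polar decomposition $S=U\Gamma^{1/2}$ gives $S\Gamma^{1/2}=A_{\mathbf1}U$, and the same argument applies to $SD^*$. The operators $A_{\mathbf 1}$ and $A_d$ have the same nonzero eigenvalues as $\Gamma$ and $\Gamma''$. Since $D^*D\le I\le e_0\otimes e_0+2D^*D$,
\[
\lambda_k(\Gamma'')\le\lambda_k(\Gamma),\quad
\lambda_{k+1}(\Gamma)\le2\lambda_k(\Gamma''),\quad
\lambda_1(\Gamma)\le\E({\textstyle\int}X)^2+2\lambda_1(\Gamma'').
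\]

\textbf{Fact 2}: Uniformly on $\mathcal C(H)$, we have $\sum\lambda_k(\Gamma)^2\le C$ if $H>3/4$, and $\lambda_k(\Gamma)\le Ck^{-b}$ if $H<3/4$. By Fact 1 it suffices to consider $\Gamma''$. In the first case $\iint\gamma^2\le2/(4H-3)$. In the second, split $\gamma$ at $|t-t'|=1/k$. The near part has norm at most $2k^{-b}/b$ by Schur's test. The far part has squared Hilbert--Schmidt norm at most $Ck^{1-2b}$, hence $k$th singular value at most $Ck^{-b}$.

\medskip
\textbf{Fact 3}: Suppose that, for a fixed design, the admissible $f$ contain the centered ball of radius $r$ of an $m$-dimensional subspace of $\mathcal F$. Then the minimax risk for this design is at least $c\min(r^2,\sigma^2m/n)$, with $c$ absolute. This is Assouad's lemma (Tsybakov 2009, Theorem 2.12) for the cube with coordinates $\pm\min(r/\sqrt m,\sigma/\sqrt n)$. Its neighbouring vertices are at Kullback divergence at most $2$.

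\medskip
\textbf{Fact 4} (Billingsley 1968, Theorem 12.2): If $T_0=0$ and $\E(T_j-T_i)^4\le(\sum_{i<k\le j}u_k)^2$ for all $i<j$, with $u_k\ge0$, then $\Prob(\max_j|T_j|\ge t)\le Ct^{-4}(\sum u_k)^2$.

\medskip
\textbf{Fact 5} (symmetrization and contraction; Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12): Let $V_i$ be i.i.d.\ in a separable Hilbert space, and let $F$ be $1$-Lipschitz with $F(0)=0$. Then, for any set $T$,
\[
\Big\|\sup_{h\in T}\Big|\frac1q\sum_{i\le q}F(\ip{V_i}{h})-\E F(\ip{V_1}{h})\Big|\Big\|_{L^2}
\le4\Big\|\sup_{h\in T}\Big|\frac1q\sum_{i\le q}\omega_i\ip{V_i}{h}\Big|\Big\|_{L^2}.
\]

\textbf{Fact 6} (van Trees inequality; Gill and Levit 1995): If a real parameter $\xi$ has prior $N(0,1)$ in a regular model with Fisher information $\mathcal I(\xi)$, then every estimator satisfies $\E(\widehat\xi-\xi)^2\ge(1+\E\mathcal I(\xi))^{-1}$.

\subsection{Proof of the upper bounds}

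We first check that the predictor is meaningful. Then we show that $\widehat E_w$ can stand in for the leading eigenspace of $A_w$, and finally we treat the least squares step. In these lemmas and in Proposition \ref{approx}, constants depend only on $\kappa$.

\begin{lemma}\label{kernel}
Assume $\mathbf{B1}$, and that $\Gamma$ is Hilbert--Schmidt or $w$ is finitely supported. Then the series $K_w$ converges almost surely and in $L^2(P\otimes P)$, to the kernel of $A_w$. Hence $V=K_w(\cdot,X)$ is a random element of $\mathcal F$ and, with $A=A_w$,
\begin{equation}\label{mom}
\E\ip{V}{h}^2=\|Ah\|^2,\qquad \E\ip{V}{h}^4\le\kappa\|Ah\|^4\qquad\text{for all }h .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be Hilbert--Schmidt, with entries $\Gamma_{kl}$. For a finite set $I$ and independent $X,\widetilde X$, put $\Delta=\sum_{k\in I}w_kX^{(k)}\widetilde X^{(k)}$. By $\mathbf{B1}$, $\E(\Delta^4\mid\widetilde X)\le\kappa G^2$, where
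\[
G=\sum_{k,l\in I}w_kw_l\Gamma_{kl}\widetilde X^{(k)}\widetilde X^{(l)} .
\]
This is a sum of squares of linear forms in $\widetilde X$, so Minkowski's inequality and $\mathbf{B1}$ give $\E G^2\le\kappa(\E G)^2$. Moreover $\E G\le\sum_{k\in I}\|\Gamma e_k\|_W^2$. Therefore
\[
\E\Delta^4\le\kappa^2\Big(\sum_{k\in I}\|\Gamma e_k\|_W^2\Big)^2 .
\]
The series is thus Cauchy in $L^4$, and almost surely by Fact 4 applied to its tails. Convergence is trivial for finitely supported $w$. The partial sums are kernels of operators on $\mathcal F$ that converge strongly to $A_w$, which identifies the limit. Finally $\ip{V}{h}=(A_wh)(X)$ almost surely, and (\ref{mom}) follows from $\mathbf{B1}$.
\end{proof}

The next lemma is an instance of the small ball method of Koltchinskii and Mendelson (2015).

\begin{lemma}\label{compare}
Let $V_1,\dots,V_q$ be i.i.d.\ and satisfy (\ref{mom}) for a positive Hilbert--Schmidt operator $A$. Put
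\[
|h|_q=\frac1q\sum_{i\le q}|\ip{V_i}{h}|,\qquad
\rho^2=\rho_q(A)^2=\frac1{c_0q}\sum_{k>c_0q}\lambda_k(A)^2 .
\]
(a) There is a variable $\Theta$ with $\E\Theta^2\le4$ such that $|h|_q\le\Theta(\|Ah\|+\rho\|h\|)$ for all $h$.

\noindent(b) With probability at least $1-e^{-q/(128\kappa^2)}$, we have $\|Ah\|\le8\kappa|h|_q+\rho\|h\|$ for all $h$.
\end{lemma}

\begin{proof}
Let $T_t=\{h:\|Ah\|^2+\rho^2\|h\|^2\le t^2\}$. With the convention $0/0=0$,
\[
\E\sup_{h\in T_t}\Big(\frac1q\sum_i\omega_i\ip{V_i}{h}\Big)^2
=\frac{t^2}q\sum_k\frac{\lambda_k(A)^2}{\lambda_k(A)^2+\rho^2}\le2c_0t^2 .
\]
For (a), take $\Theta=\sup_{T_1}|h|_q$. Fact 5 with $F(x)=|x|$ gives $\|\Theta\|_{L^2}\le1+4\sqrt{2c_0}\le2$.

For (b), take $F(x)=\min(|x|,1)$. By Fact 5, the largest deviation over $T_{\sqrt2}$ has mean at most $8\sqrt{c_0}=1/(16\kappa)$. By the bounded differences inequality it is at most $1/(8\kappa)$ with the stated probability. By homogeneity we need only treat $h$ with $\|Ah\|=1\ge\rho\|h\|$. Such an $h$ lies in $T_{\sqrt2}$, and the Paley--Zygmund inequality gives
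\[
\E F(\ip{V_1}{h})\ge\tfrac12\,\Prob(|\ip{V_1}{h}|\ge\tfrac12)\ge\frac9{32\kappa}.
\]
Hence $|h|_q\ge1/(8\kappa)$.
\end{proof}

We also apply the lemma to a fixed subspace of $\mathcal F$ of dimension at most $c_0n'$. The $V_i$ are then the evaluations at $n'$ independent curves, $A=I$ and $\rho=0$. If $|g|'$ is the empirical mean of $|g|$ over these curves, we get, for all $g$ in the subspace,
\begin{equation}\label{finite}
|g|'\le\Theta'\|g\|,\qquad \|g\|\le8\kappa|g|' .
\end{equation}
Here $\E\Theta'^2\le4$, and the second bound holds outside one event of probability at most $e^{-cn}$.

\begin{proposition}\label{approx}
Under the assumptions of Lemma \ref{kernel}, let $A=A_w$ and let $Q$ be the projection of $\mathcal F$ onto $\widehat E_w^\perp$. Then
\[
\E\|QA\|^2\le C\big(\lambda_{m+1}(A)^2+\rho_q(A)^2+\lambda_1(A)^2e^{-cq}\big).
\]
\end{proposition}

\begin{proof}
Below, $u$ ranges over $[-1,1]^q$, so that $|h|_q=\max_u\ip{\Phi u}{h}$. Let $\Pi_m$ be the projection onto $m$ leading eigenvectors of $A$ (the identity if $\dim\mathcal F<m$). By Lemma \ref{compare}(a),
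\[
\delta:=\max_u\|(I-\Pi_m)\Phi u\|=\sup_{\Pi_mh=0,\ \|h\|\le1}|h|_q\le\Theta(\lambda_{m+1}(A)+\rho).
\]
Let $\Pi$ be the projection onto the range of $\Phi$. There is a matrix $B_0$ of rank at most $m$ with $\Phi B_0=\Pi\,\Pi_m\Phi$. It satisfies $\max_u\|\Phi(u-B_0u)\|\le\delta$.

Given the first subsample, apply (\ref{finite}) to the range of $\Phi$ and the second subsample. Criterion (\ref{reduce}) equals $qn'\max_u|\Phi(u-Bu)|'$. Outside the exceptional event, the minimality of $B$ therefore gives
\[
\max_u\|\Phi(u-Bu)\|\le8\kappa\max_u|\Phi(u-B_0u)|'\le8\kappa\Theta'\delta .
\]
So $|h|_q\le8\kappa\Theta'\delta$ for every unit vector $h\perp\widehat E_w$. By Lemma \ref{compare}(b),
\[
\|QA\|=\|AQ\|\le64\kappa^2\Theta\Theta'(\lambda_{m+1}(A)+\rho)+\rho
\]
with probability at least $1-2e^{-cq}$. By conditioning, $\E\Theta^2\Theta'^2\le16$. On the remaining event use $\|QA\|\le\lambda_1(A)$.
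\end{proof}

\begin{lemma}\label{ls}
Assume $\mathbf{B1}$. Let $E\subset\mathcal F$ be fixed, with $\dim E\le2m\le c_0n'$. The clipped least squares fit $\widehat f$ on $n'$ pairs satisfies
\[
\E\|\widehat f-f\|^2\le C\Big(\mathrm{dist}(f,E)^2+\frac{\sigma^2m}n+\frac{1+\|f\|^4}{n^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar f$ be the projection of $f$ onto $E$, and let $\Psi$ be the vector formed by an orthonormal basis of $E$. When (\ref{finite}) holds, the empirical Gram matrix of $\Psi$ is at least $(8\kappa)^{-2}I$. The unclipped fit is then within
\[
(8\kappa)^2\Big|\frac1{n'}\sum_i(y_i-\bar f(X_i))\Psi(X_i)\Big|
\]
of $\bar f$. The summands are centered. By $\mathbf{B1}$ their second moment is at most $2m(\sigma^2+\kappa\|f-\bar f\|^2)$. Clipping is a contraction, and it moves $f$ by at most $\kappa\|f\|^4/n^2$ in squared norm. On the exceptional event the two clipped functions differ by at most $2n$, which contributes $Cn^2e^{-cn}$.
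\end{proof}

\textbf{Known design.} Apply Lemma \ref{ls} to the sum of the $m$-dimensional leading eigenspaces of $A_{\mathbf1}$ and $A_d$. By Fact 1, $\mathrm{dist}(f,E)\le\lambda_{m+1}(\Gamma)$. The $m$ that defines $r_n$ is $o(n)$, and $r_n\ge\sigma^2/n$. Hence $R_n^\circ(\mathcal S(\mu))\le Cr_n$ for large $n$. By Fact 2 and the nesting of the classes, each $\mathcal C(H)$ lies in some $\mathcal S(\mu)$, so $R_n^\circ(\mathcal C(H))\to0$.

\medskip
\textbf{Theorems \ref{local}(i) and \ref{spectral}(i).} Write $\lambda_k=\lambda_k(\Gamma)$. By Fact 1, Proposition \ref{approx} and Lemma \ref{ls}, the risk of our predictor is at most
\[
C\Big(\lambda_{m+1}^2+\frac{\sigma^2m}n+\frac1q\sum_{k>c_0q}\lambda_k^2+\lambda_1^2e^{-cq}+\frac{1+\lambda_1^4}{n^2}\Big).
\]
On $\mathcal C(H)$ with $H>3/4$, take $m=q=\lceil\sqrt n\rceil$, which is allowed for large $n$. Fact 2 gives $O(n^{-1/2})$.

On $\mathcal S(\mu)$ with $\sum\mu_k^2<\infty$, we have $\mu_k^2=o(1/k)$ and hence $r_n=o(n^{-1/2})$. Take the $m$ that defines $r_n$, and $q=\lfloor c_0n'/2\rfloor$. The last three terms are then $o(1/n)=o(r_n)$, uniformly on the class.

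\medskip
\textbf{Theorem \ref{smooth}.} Let $w$ be as in Definition \ref{pred}. The operator $A_w$ has rank at most $p$, and $\lambda_{2k-1}(A_w)\le\lambda_k(\Gamma)k^{-2s}$. So $\lambda_k(A_w)\le Ck^{-a}$ by Fact 2. Split $\theta$ at frequency $p$ and use the polar decomposition of $S\,\mathrm{diag}(w)^{1/2}$. This gives
\[
f=A_w^{1/2}u+f_1,\qquad \|u\|\le1,\qquad \|f_1\|^2\le Cp^{-2s}.
\]
Take $m\asymp n^{1/(a+1)}$. With a known design, let $p=\infty$ and use the leading eigenspace of $A_w$. Lemma \ref{ls} gives the risk $O(n^{-a/(a+1)})$.

With an unknown design, take $q=\lfloor c_0n'/2\rfloor$ and $p=\lceil n^{1/(1-2b)}\rceil$. Since $\|QA_w^{1/2}\|^2\le\|QA_w\|$, Proposition \ref{approx} and Lemma \ref{ls} bound the risk by
\[
C\Big(n^{-\frac a{a+1}}+p^{-2s}+\Big(\frac1n\sum_{c_0q<k\le p}k^{-2a}\Big)^{1/2}\Big).
\]
If $a<1/2$, the last term is $O(n^{-1/2}p^{1/2-a})=O(p^{-2s})$. If $a\ge1/2$, it is $O(n^{-a}\sqrt{\log n})$, which is negligible. As $1-2b=3-4H$, the upper bound follows.

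\subsection{Lower bounds with a known design}

We build Gaussian designs from an orthonormal basis $(h_k)_{k\ge1}$ and a centered Gaussian sequence $(Z_k)$ with bounded injective covariance, in one of two ways.

\medskip
\textbf{Cosine designs.} Take $h_k=e_{k-1}\in W$ and $X=\sum Z_kh_k$. The series converges in $L$ because the embedding of $W$ in $L$ is Hilbert--Schmidt. The covariance of $(Z_k)$ is the matrix of $\Gamma$. Here ``slope'' means $\phi$, and $\psi=0$.

\medskip
\textbf{Haar designs.} Let $(h_k)$ be the Haar basis of $L$, and $\bar h_k$ the primitive of $h_k$ with mean zero. Take $X=Z_0+\sum Z_k\bar h_k$, where $Z_0$ is an independent $N(0,1)$ variable. The series converges for the same reason, and $\E(\int X)^2=1$. The covariance of $(Z_k)_{k\ge1}$ is the matrix of $\Gamma''$. Here ``slope'' means $\psi$, and $\phi=0$.

\medskip
For $0<b\le1/2$, let $\Sigma_b$ be diagonal in the Haar basis, with eigenvalue $1/10$ on the constant and $2^{-jb}/10$ on the $2^j$ functions of level $j\ge0$. Its kernel satisfies
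\begin{equation}\label{haar}
|\Sigma_b(t,t')|\le\frac1{10}\Big(1+\sum_{j:\,2^{-j}\ge|t-t'|}2^{j(1-b)}\Big)\le\frac12|t-t'|^{b-1}.
\end{equation}

\textbf{Theorem \ref{spectral}.} Take the cosine design with $\Gamma=\mathrm{diag}(\mu)$. For large $n$, let $m$ be the largest integer with $\mu_m^2\ge\sigma^2m/n$. Facts 1 and 3 give the lower bound $c\sigma^2m/n$, while $r_n\le\sigma^2(2m+1)/n$. Note also that $R_n\ge R_n^\circ$.

\medskip
\textbf{First term in Theorem \ref{smooth}.} Take $\Gamma''=\Sigma_b$, and let $\psi$ be in the span of the first $m$ sines. Choose $J$ with $2m\le2^J<4m$. By Poincar\'e's inequality, the distance from $\psi$ to the step functions on $2^J$ equal cells is at most $2^{-J}\|\psi'\|/\pi\le\|\psi\|/2$. Hence $\|f\|^2=\ip{\Sigma_b\psi}{\psi}\ge cm^{-b}\|\psi\|^2$. Since $\mathbf{B3}$ holds whenever $\|\psi\|\le(1+m)^{-s}$, Fact 3 applies with $r^2=cm^{-a}$. Take $m\asymp n^{1/(a+1)}$.

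\medskip
\textbf{Theorem \ref{local}(i).} We need about $\sqrt n$ eigenvalues of order $n^{-1/4}$ under a pointwise constraint on the kernel. We use the construction of incoherent vectors from character sums (see Nelson and Temlyakov 2011).

Fix an integer $r\ge2$ with $r(2-2H)\ge1/2$, and a prime $p>r$ with $p\asymp\sqrt n$. Divide $[0,1]$ into $p^r$ equal cells indexed by $z\in\mathbb F_p^r$. For $x\in\mathbb F_p\setminus\{0\}$, let $\chi_x$ equal
\[
\exp\{2\pi i(z_1x+\dots+z_rx^r)/p\}
\]
on cell $z$. These functions are orthonormal. Also $\int\chi_x\chi_{x'}=0$, because $x+x'=x^2+x'^2=0$ is impossible. So their real and imaginary parts span a space of dimension $m=2(p-1)$, whose projection has kernel
\[
\Pi(t,t')=2\,\mathrm{Re}\sum_x\chi_x(t)\overline{\chi_x(t')} .
\]
Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38) states that
\[
\Big|\sum_{x\in\mathbb F_p}e^{2\pi iG(x)/p}\Big|\le(\deg G-1)\sqrt p
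\]
for polynomials $G$ with $1\le\deg G<p$. Thus $|\Pi(t,t')|\le2r\sqrt p$ when $t,t'$ are in different cells. Within one cell, $|\Pi|\le2p$ and $|t-t'|^{2H-2}\ge\sqrt p$. Therefore
\[
\gamma(t,t')=\frac{\Pi(t,t')}{4r\sqrt p}+\frac{\min(t,t')}2
\]
defines a Haar design in $\mathcal C(H)$; the second term only ensures injectivity. It has $\lambda_m(\Gamma'')\ge1/(4r\sqrt p)$. Facts 1 and 3 give the lower bound $c\min(1/p,p/n)\asymp n^{-1/2}$.

\subsection{Lower bounds with an unknown design}

We hide a component of large variance among many components of small variance. The random signs and the second moment argument come from signal detection (Ingster and Suslina 2003).

In either kind of design, let $\Sigma=\mathrm{diag}(\ell_k)$ with $\ell_k>0$ and $\ell_k\to0$. For a finite set $I$ of indices put
\[
\nu_I^2=\sum_{k\in I}\ell_k^2,\qquad e_I=\nu_I^{-1}\sum_{k\in I}\omega_k\ell_kh_k .
\]
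Given $\tau>0$ and the unit vector $e=e_I$, let the curves have coordinates
\begin{equation}\label{spike}
Z_{ik}=\sqrt\tau\,\xi_i\ip{e}{h_k}+\sqrt{\ell_k}\,g_{ik},\qquad 1\le i\le n+1,
\end{equation}
where all $\xi_i$ and $g_{ik}$ are independent $N(0,1)$. The covariance is $\Sigma+\tau e\otimes e$. It dominates $\tau e\otimes e$, so the slope $\eta\sqrt\tau e$ satisfies $\mathbf{B2}$ for $0<\eta\le1$. For this slope,
\begin{equation}\label{signal}
y_i^*=\eta\tau\xi_i+\Delta_i,\qquad \E\Delta_i^2\le\tau\max_{k\in I}\ell_k .
\end{equation}

Now condition on $\xi=(\xi_1,\dots,\xi_{n+1})$ and average over the signs. The vectors $z_k=(Z_{ik}/\sqrt{\ell_k})_{i}$ are independent. For $k\notin I$ they are standard Gaussian. For $k\in I$, the density of $z_k$ with respect to the standard Gaussian law is
\begin{equation}\label{density}
e^{-|v_k|^2/2}\cosh\ip{v_k}{z_k},\qquad v_k=t_k\xi,\qquad t_k^2=\frac{\tau\ell_k}{\nu_I^2}.
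\end{equation}
Square summability enters through the identity $\sum_{k\in I}t_k^4=\tau^2/\nu_I^2$.

\begin{lemma}\label{hide}
Let $I_1,I_2,\dots$ be disjoint finite sets with $\nu_{I_j}\ge1/10$. Under the prior $\pi_J$, draw $j$ uniformly from $\{J+1,\dots,2J\}$ and set $e=e_{I_j}$. For fixed $n,\tau,\eta$ and $t>0$,
\[
\liminf_{J\to\infty}\ \inf_{\widehat y}\ \Prob(|\widehat y-y_{n+1}^*|>t)\ge\Prob(\eta\tau|\xi_1|>t).
\]
The infimum may include randomized predictors.
\end{lemma}

\begin{proof}
We modify the joint law of $(\xi,Z,y)$ twice, each time by $o(1)$ in total variation.

First replace $y_i$ by $\eta\tau\xi_i+\varepsilon_i$. Given everything but the errors, this shifts a Gaussian vector. The cost is at most $\sigma^{-1}\E(\sum_{i\le n}\Delta_i^2)^{1/2}$. It tends to zero by (\ref{signal}), since the $I_j$ are disjoint and $\ell_k\to0$.

The responses are now independent of the curves given $\xi$. Next delete the first term of (\ref{spike}). Given $\xi$, the likelihood ratio of the old law of the curves to the new one is $J^{-1}\sum_j\Lambda_j$, where $\Lambda_j$ is the product of the densities (\ref{density}) over $I_j$. Under the new law the $\Lambda_j$ are independent with mean one, and
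\[
\E(\Lambda_j^2\mid\xi)=\prod_{k\in I_j}\cosh|v_k|^2\le\exp\Big(\frac{\tau^2|\xi|^4}{2\nu_{I_j}^2}\Big)\le e^{50\tau^2|\xi|^4}.
\]
The cost is thus at most $\E\min(1,J^{-1/2}e^{25\tau^2|\xi|^4})$, which tends to zero by dominated convergence.

Under the final law, $\xi_{n+1}$ is independent of the observations. Hence, for $t'>t$ and any $\widehat y$,
\[
\Prob(|\widehat y-\eta\tau\xi_{n+1}|>t')\ge\Prob(\eta\tau|\xi_1|>t').
\]
Under the original law this holds up to $o(1)$, uniformly in $\widehat y$. Finally $\Delta_{n+1}\to0$ in probability, and we let $t'\downarrow t$.
\end{proof}

Take $\eta=1$ and integrate against $2t\,dt$. By Fatou's lemma, any class containing all these designs has $R_n\ge\tau^2$.

\medskip
\begin{proof}[Proof of Theorem \ref{local}(ii)]
It suffices to treat $H=3/4$. Use Haar designs with $\Sigma=\Sigma_{1/2}$ and $\tau=1/2$, and let $I_j$ be level $j$. Then $\nu_{I_j}=1/10$. The Haar functions of one level have disjoint supports, so $|e_{I_j}(t)|=1$ almost everywhere. By (\ref{haar}) the designs are in $\mathcal C(3/4)$. Hence $R_n\ge1/4$.
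\end{proof}

\begin{proof}[Proof of Theorem \ref{spectral}(ii)]
Use cosine designs with $\ell_k=\epsilon\mu_{k+1}$ and $\tau=(1-\epsilon)\mu_1$, where $0<\epsilon<1$. The sets $I_j$ exist because $\sum\ell_k^2=\infty$. We have $\lambda_1(\Gamma)\le\mu_1$ and, by interlacing, $\lambda_{k+1}(\Gamma)\le\ell_k\le\mu_{k+1}$. Hence $R_n\ge(1-\epsilon)^2\mu_1^2$ for every $\epsilon$. By Fact 1 the zero predictor has risk at most $\mu_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
We superpose infinitely many hidden components, in the manner of the slow rate constructions that go back to Devroye (1982). For $\mathcal C(H)$, take $\Sigma_{1/2}$, the Haar levels $I_j$ and $\tau_l=2^{-l-1}$, $l\ge1$. For $\mathcal S(\mu)$, take cosine designs with $\ell_k=\mu_{2k}/2$ and $\tau_l=\mu_{2l}/2$. Again $\sum\ell_k^2=\infty$, so suitable sets $I_j$ exist.

Let $\eta_l=2^{-l}$, and choose increasing $n_l$ with $\epsilon_{n_l}\le(\eta_l\tau_l)^2/l$. Since $\Prob(|\xi_1|>1/2)>1/2$, we can choose $J_l\ge2J_{l-1}$ so large that the infimum in Lemma \ref{hide} is at least $1/2$ for the parameters $n_l,\tau_l,\eta_l$ and $t=\eta_l\tau_l/2$. Draw independent $e^l\sim\pi_{J_l}$. They involve disjoint groups of coordinates. Take as covariance and slope
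\[
\Sigma+\sum_l\tau_l\,e^l\otimes e^l\qquad\text{and}\qquad\sum_l\eta_l\sqrt{\tau_l}\,e^l .
\]
The slope satisfies $\mathbf{B2}$ because $\sum\eta_l^2\le1$. In the first case the design lies in $\mathcal C(3/4)$, by (\ref{haar}) and $\sum\tau_l=1/2$. In the second it lies in $\mathcal S(\mu)$, since Weyl's inequality gives $\lambda_{2k-1}(\Gamma)\le\ell_k+\tau_k=\mu_{2k}$.

The coordinates outside group $l$, together with their contributions to the $y_i^*$, are independent of that group. Revealing them reduces $\widehat y_{n_l}$ to a randomized predictor in Lemma \ref{hide}. So the conditional probabilities
\[
p_l=\Prob\big(|\widehat y_{n_l}-y_{n_l+1}^*|>\eta_l\tau_l/2\ \big|\ e^1,e^2,\dots\big)
\]
satisfy $\E p_l\ge1/2$. As $p_l\le1$, the reverse Fatou lemma gives a realization of $(e^l)$ with $\limsup p_l\ge1/2$. For this realization the risk at $n_l$ is at least $p_l\,l\,\epsilon_{n_l}/4$.
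\end{proof}

\begin{proof}[End of the proof of Theorem \ref{smooth}]
It remains to prove the lower bound $cn^{-2s/(1-2b)}$. We may assume $s<1/2$, since otherwise this term is smaller than the first one. Use (\ref{spike}) with $\Sigma=\Sigma_b$, $\tau=1/2$ and a single Haar level $I$. Its cardinality $p$ is the least power of two with $p^{1-2b}\ge625(n+1)$, and its eigenvalue is $\ell=p^{-b}/10$. The designs lie in $\mathcal C(H)$ by (\ref{haar}), and
\begin{equation}\label{level}
25(n+1)\tau^2/\nu_I^2\le1 .
\end{equation}

\emph{The slope.} The function $e=e_I$ has modulus one and is constant on $2p$ equal cells. For $K\ge1$, multiply it by $\min(1,K\,\mathrm{dist}(t,G))$, where $G$ is the set of endpoints of the cells. The result $\bar e$ vanishes at $0$ and $1$, and it satisfies $\|e-\bar e\|^2\le4p/K$ and $\|\bar e'\|^2\le4pK$. So the squared sine coefficients of $e$ beyond frequency $K$ sum to at most $C\min(1,p/K)$. Summing over dyadic $K$ and using $s<1/2$, we see that
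\[
\psi=\eta\,\frac{\sqrt\tau}{\tau+\ell}\,e,\qquad \eta=cp^{-s},
\]
satisfies $\mathbf{B3}$ for small $c$. We also take $c\le\sigma$.

\emph{The responses.} Since $e$ is an eigenvector of $\Sigma_b$, Gaussian regression gives, for fixed $e$,
\[
\eta\xi_i=\ip{\psi}{X_i'}_L+\eta\zeta_i ,
\]
where $\zeta_i$ is Gaussian, independent of $X_i$, with variance $\ell/(\tau+\ell)\le1/6$. So model (\ref{model}) is realized exactly by $y_i=\eta\xi_i+\varepsilon_i'$, with independent Gaussian $\varepsilon_i'$ of variance $\sigma^2-\eta^2\E\zeta_i^2$. Moreover every predictor satisfies
\begin{equation}\label{pyth}
\E(\widehat y-y_{n+1}^*)^2\ge\E(\widehat y-\eta\xi_{n+1})^2-\eta^2/6 .
\end{equation}

\emph{The information.} Reveal $\xi_1,\dots,\xi_n$. Only the vectors $z_k$, $k\in I$, then carry information on $\xi_{n+1}$. Drop the index $k$, and let a star denote the last coordinate. By (\ref{density}), the score of one such vector is
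\[
t\,(z_*\tanh\ip{v}{z}-v_*).
\]
It is even in $z$, so we may compute its law with $z=v+g$ and $g$ standard Gaussian. Then $|\tanh\ip{v}{z}|\le|v|+|\ip{v}{g}|$, and the score has $L^2$ norm at most
\[
t\big(\|g_*\tanh\ip{v}{z}\|_{L^2}+2|v_*|\big)\le t(3+\sqrt3)|v|\le5t^2|\xi| .
\]
The total Fisher information is therefore at most $25|\xi|^2\tau^2/\nu_I^2$. Its mean is at most $1$ by (\ref{level}). Fact 6, applied given $\xi_1,\dots,\xi_n$, and Jensen's inequality yield $\E(\widehat y-\eta\xi_{n+1})^2\ge\eta^2/2$. By (\ref{pyth}) the Bayes risk is at least $\eta^2/3\asymp n^{-2s/(3-4H)}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBV} Balcan M.-F., Blum A., Vempala S., 2006. Kernels as features: on kernels, margins, and low-dimensional mappings. \textit{Machine Learning} \textbf{65}.
\bibitem{BH} Berger M., Holzmann H., 2025. Smooth and rough paths in mean derivative estimation for functional data. arXiv:2503.24066.
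\bibitem{Bi} Billingsley P., 1968. \textit{Convergence of Probability Measures}. Wiley.
\bibitem{BM} Blanchard G., M\"ucke N., 2016. Kernel regression, minimax rates and effective dimensionality: beyond the regular case. arXiv:1611.03979.
\bibitem{CH} Cai T.T., Hall P., 2006. Prediction in functional linear regression. \textit{Ann. Statist.} \textbf{34}.
\bibitem{CY} Cai T.T., Yuan M., 2012. Minimax and adaptive prediction for functional linear regression. \textit{J. Amer. Statist. Assoc.} \textbf{107}.
\bibitem{CD} Caponnetto A., De Vito E., 2007. Optimal rates for the regularized least-squares algorithm. \textit{Found. Comput. Math.} \textbf{7}.
\bibitem{Ch} Cheridito P., 2001. Mixed fractional Brownian motion. \textit{Bernoulli} \textbf{7}.
\bibitem{CKS} Crambes C., Kneip A., Sarda P., 2009. Smoothing splines estimators for functional linear regression. \textit{Ann. Statist.} \textbf{37}.
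\bibitem{De} Devroye L., 1982. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \textit{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{4}.
\bibitem{GL} Gill R.D., Levit B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} \textbf{1}.
\bibitem{HH} Hall P., Horowitz J.L., 2007. Methodology and convergence rates for functional linear regression. \textit{Ann. Statist.} \textbf{35}.
\bibitem{HK} Hinrichs A., Krieg D., Novak E., Prochno J., Ullrich M., 2021. Random sections of ellipsoids and the power of random information. \textit{Trans. Amer. Math. Soc.} \textbf{374}. arXiv:1901.06639.
\bibitem{IS} Ingster Yu.I., Suslina I.A., 2003. \textit{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem{JL} Johnstone I.M., Lu A.Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. \textit{J. Amer. Statist. Assoc.} \textbf{104}.
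\bibitem{KG} Koltchinskii V., Gin\'e E., 2000. Random matrix approximation of spectra of integral operators. \textit{Bernoulli} \textbf{6}.
\bibitem{KM} Koltchinskii V., Mendelson S., 2015. Bounding the smallest singular value of a random matrix without concentration. \textit{Int. Math. Res. Not.}
\bibitem{LT} Ledoux M., Talagrand M., 1991. \textit{Probability in Banach Spaces}. Springer.
\bibitem{LN} Lidl R., Niederreiter H., 1997. \textit{Finite Fields}, 2nd ed. Cambridge University Press.
\bibitem{MP} Mas A., Pumo B., 2006. Functional linear regression with derivatives. arXiv:math/0610221.
\bibitem{MS} McKeague I.W., Sen B., 2010. Fractals with point impact in functional linear regression. \textit{Ann. Statist.} \textbf{38}.
\bibitem{MoP} Mohammadi N., Panaretos V.M., 2021. Functional data analysis with rough sample paths? arXiv:2105.12035.
\bibitem{NT} Nelson J.L., Temlyakov V.N., 2011. On the size of incoherent systems. \textit{J. Approx. Theory} \textbf{163}.
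\bibitem{TB} Tsigler A., Bartlett P.L., 2023. Benign overfitting in ridge regression. \textit{J. Mach. Learn. Res.} \textbf{24}.
\bibitem{Ts} Tsybakov A.B., 2009. \textit{Introduction to Nonparametric Estimation}. Springer.
\bibitem{VKY} Velikanov M., Kuznedelev D., Yarotsky D., 2023. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. \textit{ICLR}. arXiv:2206.11124.
\bibitem{YA} Yata K., Aoshima M., 2010. Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. \textit{J. Multivariate Anal.} \textbf{101}.
\end{thebibliography}
\end{document}
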